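# Lost Among Landmarks: Biased Movement Errors Can Force Exponential Travel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent moves in an undirected graph with $n$ states by choosing among $d\ge3$ actions, and sometimes performs an action it did not choose. It has a correct map, recognizes landmarks without error, and always knows which action would undo its last move. We ask when such an agent can travel efficiently. Suppose every action has positive probability under every command. If some mixture of commands produces a uniformly random action, then $dn^2$ expected steps suffice. We prove that otherwise there are graphs, with every state within constant distance of a landmark, in which every strategy needs $2^{\Omega(n)}$ steps. It follows that the probability of correct execution needed to guarantee efficient travel is exactly $1-1/d$. We also show that for any positive error rate, with a suitable error distribution and sufficiently many actions, the lower bound holds even when every state is a landmark or adjacent to one. The same lower bounds apply to learning routes between landmarks.

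## 1 Introduction

An agent with unreliable motors has two natural defenses against getting lost. It can look for landmarks, and it can remember the way it came. Together these are powerful. On reaching a landmark, the agent can read its record backwards against a map and recover every state it has visited. One might expect that frequent landmarks and mostly correct movement would then make travel easy.

Basye, Dean and Kaelbling [1995, Section 5.2] study learning in this setting. They assume that commands are executed correctly with probability $\theta>1/2$, and they permit any fixed distribution of errors. Their Theorem 2 states that routes between landmarks can be learned in time polynomial in the size of the environment and exponential in $r$, the greatest distance from a state to its nearest landmark. Their procedure explores by a uniform random walk. An agent with biased errors may be unable to perform that walk, and the ability to do so is listed as a hypothesis only in a later section, for a different problem.

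This might look like a defect of one exploration method, to be repaired by steering. We show that no repair exists. Even when the map is given and $r$ is constant, reaching a specified landmark can take exponential time. Their theorem therefore fails without an additional hypothesis.

We also determine where efficient travel ends. With $d\ge3$ actions, each possible under every command, it is available in all environments exactly when the agent can imitate a uniform random walk. If only $\theta$ is specified, the threshold is $1-1/d$. For example, four actions and 70% accuracy are not enough. If the number of actions is unrestricted, no $\theta<1$ suffices even for $r=1$, whereas every $\theta>1/2$ suffices for $r=0$. These are asymptotic worst-case results, and the constants in our examples are very large.

## 2 Turning Bias into Drift

A blind walk with biased steps can be exponentially slow on a path. An agent that sees its position has no such difficulty, because it corrects errors faster than it makes them. Our environments must defeat an agent that learns about all of its errors after a bounded expected delay.

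We build a chain of *rooms*. A state in a room consists of a visible position and a hidden tape of symbols. Entering a cell of the tape reveals its symbol but erases it. Leaving the cell writes the action actually performed, which the agent does not see. Biased errors therefore tend to produce a tape with skewed symbol frequencies, whatever the agent commands.

Skewed tapes are rare among all tapes, so we can pair them with the words of an error-correcting code. A skewed tape opens a door to the previous room, and a codeword opens a door to the next. Codewords are hard to write with unreliable actions.

We must also stop the agent from preserving a codeword once it has one. We place the cells at the leaves of a shallow tree, so that errors push the agent into all of them in time polynomial in the tape length. Once logarithmically many cells have been disturbed, the rest are likely to be overwritten before the damage is repaired.

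## 3 Formal Model

Let $B$ be a set of $d$ actions. An *environment* is a connected, simple, undirected graph with $n$ states, in which the edges at each state are marked there with distinct actions. Performing an action crosses the edge with that mark. The mark at the far end of the edge is the *reverse action*. If no edge has the mark, the action *fails* and the state is unchanged.

Every state has a label. Some states are *landmarks*, with unique and recognizable labels. We write $r$ for the greatest distance from a state to its nearest landmark.

There is one command for each action. When the agent issues command $c$, the action performed is drawn afresh from a distribution $\psi(c)$ on $B$. We say that the action function $\psi$

- has *accuracy* at least $\theta$ if $\psi(c)(c)\ge\theta$ for all $c$,
- is *positive* if $\psi(c)(a)>0$ for all $c$ and $a$, and
- is *balanced* if the uniform distribution on $B$ is a convex combination of the $\psi(c)$.

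After each step the agent observes the current label, the set of actions that would fail there, and the reverse action. If its action failed, it is told which action that was. A *strategy* may be randomized, may use unlimited memory and computation, and may depend on the environment, the starting state and $\psi$. The agent thus has all the perceptual abilities granted in [Basye *et al.*, 1995, Section 5.2], and a map as well.

A sequence of environments of unbounded size is a *ratchet* for $\psi$ if there is a constant $\epsilon>0$ with the following property. Each environment has distinct landmarks $q_0,q_1,q_2$ such that every strategy started at $q_0$ has probability at most $2^{-\epsilon n}$ of visiting $q_1$ or $q_2$ within $2^{\epsilon n}$ steps.

A ratchet also obstructs learning. Form a second environment by exchanging the labels of $q_1$ and $q_2$. Ask a learner for an action sequence leading from $q_0$ to the landmark with a specified one of these labels. No answer is correct in both environments, and the learner's runs in the two can be coupled to agree until it visits $q_1$ or $q_2$. A learner limited to $2^{\epsilon n}$ steps therefore fails in one of them with probability at least $(1-2^{-\epsilon n})/2$, however long a route it is allowed to return.

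## 4 Earlier Results and the Tractable Cases

Landmark learning with uncertain movement was developed by Basye, Dean and Vitter [1989] and by Basye and Dean [1989]. The use of random exploration rests on the polynomial cover time of undirected graphs [Aleliunas *et al.*, 1979]. Exponential lower bounds for exploring automata go back to the combination locks of Moore [1956], which depend on an unknown combination and irreversible transitions.

Azar *et al.* [1996] introduced random walks in which a controller occasionally chooses the next step. Haslegrave, Sauerwald and Sylvester [2020] and Bukh and Dubroff [2026] study how much such steering helps. In that line of work the controller sees the state and the uncontrolled steps are uniform. Martinsson and Uitto [2019] prove an impossibility result for an agent following fixed instructions on the infinite grid, with uniform errors at a sufficiently high rate. We know of no earlier superpolynomial lower bound for an agent that has a map, reverse actions, accuracy above $1/2$, and landmarks at bounded distance.

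Our construction borrows three ideas. The rooms are variants of lamplighter graphs [Kaimanovich and Vershik, 1983]. The code comes from the greedy argument of Gilbert [1952]. The conversion of a biased symbol stream into directed motion appears in the information engine of Mandal and Jarzynski [2012]. Here that motion must persist against every strategy of the agent supplying the symbols.

The following elementary facts mark the limits of any lower bound.

**Proposition 1** *Fix an environment, a starting state and a target state.*

1. *If $\psi$ is balanced, the target can be reached in at most $dn^2$ expected steps.*
2. *If $\psi$ has accuracy at least $1-1/d$, it is balanced.*
3. *If $r=0$ and $\psi$ has accuracy at least $\theta>1/2$, the target can be reached in at most $n/(2\theta-1)$ expected steps.*
4. *If $\psi(c)(a)\ge\eta>0$ for all $c,a$, every strategy reaches the target in at most $n\eta^{-n}$ expected steps.*

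*Proof.* (1) Uniform actions give a symmetric Markov chain, so the expected return time to any state $v$ is $n$. A given neighbor follows $v$ with probability $1/d$, so the expected time from that neighbor to $v$ is at most $dn$. Sum along a path.

(2) If $\psi$ is unbalanced, a separating hyperplane gives $w:B\to\mathbb R$ with $\sum_a w(a)=0$ and $\sum_a\psi(c)(a)w(a)>0$ for every $c$. Let $c$ minimize $w$. Then $\max w\le-(d-1)w(c)$, so the second sum is at most $(1-1/d)w(c)+(1/d)\max w\le0$, a contradiction.

(3) Always command the first step of a shortest path. The distance to the target falls by at least $2\theta-1$ per step in expectation.

(4) In each block of $n$ steps, the agent follows a shortest path to the target with probability at least $\eta^n$. ∎

## 5 Theoretical Results for Biased Errors

We first describe a general chain of rooms. We then specialize it twice, once for an arbitrary positive unbalanced action function and once to obtain $r=1$.

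We use the inequality of Hoeffding [1963] in the following form. An average of $K$ independent $\{0,1\}$-valued variables exceeds its mean by $u$ or more with probability at most $e^{-2Ku^2}$, and the same bound holds for deviations below the mean.

### 5.1 Chains of Rooms

#### 5.1.1 Structural and interaction properties

Let $\psi$ be positive. Choose a set $\Sigma=\{0,\dots,s-1\}\subseteq B$ of $s\ge2$ *symbols*, and let $\psi_c$ be $\psi(c)$ conditioned on $\Sigma$. We assume that there are $\mu<1$ and $\gamma>0$ such that

- **(W1)** $\psi_c(a)\le\mu$ for every command $c$ and symbol $a$, and
- **(W2)** every convex combination of the $\psi_c$ gives some symbol probability at least $1/s+\gamma$.

A *tape* is a word in $\Sigma^K$. Let $Y$ be the set of tapes in which some symbol has frequency at least $1/s+\gamma/2$. All constant tapes belong to $Y$.

**Lemma 1** *There are $\delta\in(0,1/4]$ and $K_0$, depending only on $s$ and $\gamma$, such that the following holds for $K\ge K_0$ and $\Delta=\lfloor\delta K\rfloor$. There is a set $X$ of tapes, disjoint from $Y$ and of the same size, each of which differs in more than $\Delta$ places from every other member of $X\cup Y$.*

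*Proof.* Hoeffding's inequality for a uniformly random tape gives $|Y|\le s\,e^{-\gamma^2K/2}s^K$. A Hamming ball of radius $\delta K$ has at most $e^{K(H(\delta)+\delta\ln s)}$ members, where $H$ is binary entropy in natural units. Choose $\delta$ to make this at most $e^{\gamma^2K/4}$.

Select members of $X$ one at a time, avoiding the balls of radius $\Delta$ around $Y$ and around earlier choices. At most $2|Y|$ balls are excluded. They cover at most a fraction $2s\,e^{-\gamma^2K/4}$ of the tapes, which is less than one for large $K$. ∎

#### 5.1.2 Construction

A *floor plan* is a tree marked with actions, with $K$ designated leaves called *cells*. The other vertices are *corridor vertices*. One corridor vertex $g$ is the *gate*, and one action not used at $g$ is the *door action*.

A *room* has a state $(v,x)$ for each corridor vertex $v$ and tape $x$. It also has states $(j,x_{-j})$, where $j$ is a cell and $x_{-j}$ is a tape with its $j$th entry left blank. We call the first coordinate the *position*. The edges are as follows.

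1. An edge of the plan between corridor vertices $u$ and $v$ gives an edge between $(u,x)$ and $(v,x)$ for each $x$, with the same marks.
2. An edge of the plan between $v$ and cell $j$ gives an edge between $(v,x)$ and $(j,x_{-j})$ for each $x$. It has the plan's mark at $(v,x)$ and the mark $x_j$ at $(j,x_{-j})$.

Thus entering cell $j$ reports the erased symbol as the reverse action. Leaving by symbol $a$ *writes* $a$, and the reverse action reported does not depend on $a$. Any tape can be written by touring the cells, so the room is connected.

The *chain* consists of rooms $0,\dots,M$. Fix a bijection $f:X\to Y$. For each $i<M$ and $x\in X$, join $(g,x)$ in room $i$ to $(g,f(x))$ in room $i+1$ by an edge marked with the door action at both ends.

In each room, the states $(g,y)$ with $y\in Y$ are *entrances*, and the states $(g,x)$ with $x\in X$ are *exits*. Both are called *terminals*, and all terminals are landmarks. Every other state is labelled by its room number and position.

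For large $K$ the chain is a reduced automaton, as Basye *et al.* require. Two states with the same label differ in some cell. Writing $0$ in all the other cells and going to the gate takes them to different entrances.

#### 5.1.3 Analysis

A *trip* begins at a terminal and ends the next time the agent is at a terminal. Since $\psi$ is positive, every trip ends with probability one.

We analyze trips in a *sealed room*. This is a single room with a known initial state, with no door edges, and with labels that show only the position. Its entrances and exits are not announced to the agent. The agent's *view* consists of its random choices, commands and observations so far.

Condition on everything that precedes a trip. Until the trip ends, the agent receives the same information as it would in a sealed room. We may therefore extend its behavior arbitrarily to a sealed-room strategy and couple the two walks. A door can be crossed only on the first step of a trip, in which case the sealed walk stays at its initial terminal. Hence the trip ends at a terminal of the opposite kind in the same room exactly when the first terminal the sealed walk occupies after time zero is of the opposite kind.

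Call a cell *fresh* if it has been written since time zero and the agent is not now in it.

**Lemma 2** *In a sealed room, condition on the view at a fixed time or at a finite stopping time of the view. The contents of the fresh cells are independent, and each has distribution $\psi_c$, where $c$ was the command at its last writing. If $F$ cells are fresh, then*

1. *they have any specified contents with probability at most $\mu^F$;*
2. *at a corridor vertex, the tape is in $X$ with probability at most $\mu^{\min(F,\Delta)}$;*
3. *if $F=K$, the tape is outside $Y$ with probability at most $e^{-\gamma^2K/2}$.*

*Proof.* We use induction on time. Given the view and the command, the next action is independent of the tape. There are three cases.

- If the step neither enters nor leaves a cell, the tape is unchanged and the observation depends only on the position and the action.
- If the step enters cell $j$, it reveals and removes $x_j$. By independence, the distribution of the other cells is unaffected.
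- If the step leaves cell $j$, the observation shows only that the action was a symbol. The new entry has distribution $\psi_c$ and is independent of the others.

The statement for a stopping time follows by conditioning on its value.

Part 1 follows from (W1). For part 2, choose $\min(F,\Delta)$ fresh cells and condition on all the others. By Lemma 1, at most one assignment to the chosen cells gives a member of $X$. For part 3, (W2) supplies a symbol with expected frequency at least $1/s+\gamma$, and Hoeffding's inequality applies. ∎

**Lemma 3** *Suppose that, from any position and under any strategy, any specified cell is written within $\ell$ steps with probability at least $p$, and that the same bound holds for visiting the gate. Put*
$$T=(K+1)\,\ell\,\lceil 2K/p\rceil,\qquad \zeta=e^{-K}+e^{-\gamma^2K/2}.$$
*In a sealed room, given the view at any finite stopping time $S$, the agent is at an entrance at one of the times $S+1,\dots,S+T$ with probability at least $1-\zeta$.*

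*Proof.* Divide the $T$ steps into $K+1$ equal phases. Phase $j\le K$ fails to write cell $j$ with probability at most $(1-p)^{2K/p}\le e^{-2K}$. The last phase misses the gate with at most the same probability. So, except with probability $(K+1)e^{-2K}\le e^{-K}$, the agent reaches the gate with all cells fresh by time $S+T$. Apply Lemma 2(3) at the first such time after $S$. ∎

**Lemma 4** *Suppose that the following hold in the chain, whatever the past and the strategy, for some $\alpha$ and some $\beta,\eta\in(0,1]$ with $\alpha\le\eta\beta/3$.*

- *A trip from an entrance ends at an exit of the same room with probability at most $\alpha$.*
- *A trip from an exit ends at an entrance of the same room with probability at least $\beta$.*
- *Every command produces the door action with probability at least $\eta$.*

*Then an agent started at an entrance of room $0$ enters room $M$ within $t$ steps with probability at most $(t+1)2^{-M}$. With the room fixed, the chains for large $M$ form a ratchet.*

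*Proof.* Let $\lambda=2+\beta\le3$. Give the entrances of room $i$ potential $\lambda^i$ and its exits potential $2\lambda^i$. Stop the process when it enters room $M$.

A trip from an exit of room $i$ gains at most $\lambda^{i+1}-2\lambda^i=\beta\lambda^i$, and it loses $\lambda^i$ with probability at least $\beta$. Its expected gain is at most zero.

A trip from an entrance of room $i\ge1$ gains $\lambda^i$ with probability at most $\alpha$, and otherwise gains nothing or loses. With probability at least $\eta$ it crosses the door and loses $\lambda^i-2\lambda^{i-1}=\beta\lambda^{i-1}$. Its expected gain is at most $\lambda^{i-1}(3\alpha-\eta\beta)\le0$.

A trip from an entrance of room $0$ gains at most one. The expected potential after $t$ trips is therefore at most $t+1$. Entering room $M$ gives potential at least $2^M$, and every trip takes at least one step. Markov's inequality gives the stated bound.

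If a room has $R$ states, then $n=(M+1)R$. Take $q_1,q_2$ to be two entrances of room $M$, and take $\epsilon=1/(3R)$. ∎

### 5.2 Arbitrary Bias and Bounded Landmark Distance

#### 5.2.1 Structural and interaction properties

Let $d\ge3$, and let $\psi$ be any positive, unbalanced action function. Write $\eta$ for the least value of $\psi(c)(a)$, and take $\Sigma=B$. Then (W1) holds with $\mu=1-\eta$. The convex hull of the $\psi(c)$ is compact and omits the uniform distribution, so (W2) holds for some $\gamma>0$. Implicit constants in this subsection depend on $\psi$.

#### 5.2.2 Construction

The floor plan is the complete binary tree of depth $k$. Its $K=2^k$ leaves are the cells and its root is the gate. At a corridor vertex, actions $0$ and $1$ lead to the children and action $2$ leads to the parent. At the root, action $2$ is the door action.

From any state, one can go to the root in at most $k$ steps and then tour the tree in fewer than $4K$ steps, writing $0$ everywhere. This path ends at an entrance, so $r\le5K$.

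Each move along the plan has probability at least $\eta$ under every command. Lemma 3 applies with $\ell=2k+1$ and $p=\eta^{2k+1}$, which gives $T=K^{O(1)}$.

#### 5.2.3 Analysis

**Lemma 5** *A trip from an entrance ends at an exit of the same room with probability at most $\alpha=T\mu^\Delta+\zeta$.*

*Proof.* Consider the sealed room at a fixed time when the agent is at the gate. If at most $\Delta$ cells are fresh, the tape is within distance $\Delta$ of its initial value in $Y$, and so is not in $X$. Otherwise it is in $X$ with conditional probability at most $\mu^\Delta$, by Lemma 2(2).

An exit is therefore visited in the first $T$ steps with probability at most $T\mu^\Delta$. By Lemma 3, an entrance is visited in those steps except with probability $\zeta$. ∎

**Lemma 6** *Let $m=\lceil\ln(4T)/\ln(1/\mu)\rceil$. For large $K$, a trip from an exit ends at an entrance of the same room with probability at least $\beta=\frac12\eta^{2km}$.*

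*Proof.* Since $m=O(\log K)$, we may assume $m\le\Delta\le K/2$ and $\zeta\le1/4$. Fix a route in the plan that starts at the gate, visits $m$ distinct cells of the left subtree without returning to the gate, and steps out of the last cell. It can be chosen with length at most $2km$.

In the sealed room, the positions initially follow this route with probability at least $\eta^{2km}$. This event is determined by the view, and we condition on it. At every later visit to the gate, at least $m$ cells are fresh.

By Lemma 2(2), the next $T$ steps visit an exit with probability at most $T\mu^m\le1/4$. By Lemma 3, they fail to visit an entrance with probability at most $1/4$. So the first terminal reached is an entrance with conditional probability at least $1/2$. ∎

**Theorem 1** *Let $\psi$ be a positive action function on $d\ge3$ actions. If $\psi$ is balanced, any state of any environment can be reached in at most $dn^2$ expected steps. If $\psi$ is unbalanced, it has a ratchet in which $r$ is bounded by a constant depending only on $\psi$.*

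*Proof.* The first statement is Proposition 1(1). For the second, Lemmas 5 and 6 give $\alpha=e^{-\Omega(K)}$ and $\beta=e^{-O(\log^2K)}$. Fix $K$ large enough that $\alpha\le\eta\beta/3$, and apply Lemma 4. ∎

By Proposition 1(4), the worst-case expected travel time in the unbalanced case is $2^{\Theta(n)}$. Thus no positive action function on three or more actions has a worst case between the quadratic and exponential regimes.

**Corollary 1** *Let $d\ge3$ and $1/2<\theta<1$. Some action function on $d$ actions with accuracy at least $\theta$ has a ratchet if and only if $\theta<1-1/d$. In that case the ratchet can have bounded $r$, and learning routes between its landmarks with success probability $2/3$ takes $2^{\Omega(n)}$ steps in the worst case over their labels.*

*Proof.* If $\theta\ge1-1/d$, parts 1 and 2 of Proposition 1 exclude a ratchet. Otherwise, choose a distribution $\nu$ of full support with $(1-\theta)\nu(0)>1/d$. Let $\psi(c)$ perform $c$ with probability $\theta$ and otherwise draw from $\nu$. Every mixture of commands gives action $0$ probability greater than $1/d$, so Theorem 1 applies. The statement about learning follows from Section 3. ∎

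### 5.3 Small Errors and Adjacent Landmarks

We now place a landmark next to every state. To reach it, the agent must perform an action that names the current tape. An agent that has lost track of the tape can seldom do this, but one that has kept track can confirm every step. Lemma 5 must therefore be replaced.

#### 5.3.1 Structural and interaction properties

Fix $\theta\in(1/2,1)$, and put $\kappa=(1-\theta)/5$ and $s=\lceil2/\kappa\rceil$. The action set consists of the $s$ symbols, $K$ *selectors*, a door action, and one *probe* for each tape.

A command is obeyed with probability $\theta$. Otherwise one of five things is performed, each with probability $\kappa$: symbol $0$, symbol $1$, the door action, a uniformly random selector, or a uniformly random action.

This action function is positive, and $\psi_c(0),\psi_c(1)\ge\kappa$ for every $c$. So (W1) and (W2) hold with $\mu=1-\kappa$ and $\gamma=\kappa/2$. The constants $s,\mu,\gamma,\delta$ do not depend on $K$.

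#### 5.3.2 Construction

The floor plan has two corridor vertices, the gate and a *hub*, joined by an edge marked $0$ at both ends. Selector $j$ leads from the hub to cell $j$. From any other position, the next step goes to the hub with probability at least $\kappa$. Lemma 3 applies with $\ell=3$ and $p=\kappa^3/K$, so $T=O(K^3)$.

Take copies of the resulting chain indexed by $(b,u)\in\{0,1\}\times\Sigma^K$. For each state $q$ of the chain and each tape $z$, join $q$ in copy $(b,u)$ to $q$ in copy $(1-b,z-u)$, with subtraction modulo $s$. Mark this edge with probe $z$ at both ends. We regard all copies of room $i$ as one room, and we let labels show the copy.

The *password* of a state is its tape, with $0$ in place of a blank. For each nonterminal state, subdivide the probe edge belonging to its password. The new vertex is a landmark, called a *beacon*, and its two edges are marked $0$ and $1$ there. The two ends of a probe edge have the same password, so this is well defined. Now $r=1$.

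The sealed room includes the probe edges, undivided. A probe changes only the copy, and it neither reads nor writes the tape. Lemmas 2, 3 and 4 hold with the same proofs. In particular, the set of failing actions does not reveal the password, since probes fail only at beacons.

#### 5.3.3 Analysis

Divide each trip into *legs*. A leg starts at the trip's initial terminal or at the state entered on leaving a beacon. It ends at the next arrival at a beacon or terminal. Given the past, each leg can be coupled to a sealed-room walk from its initial state, as before.

In the sealed room, let $N_t$ be the number of distinct cells occupied at times $0,\dots,t$. At least $N_t-1$ cells are fresh. Call time $t$ a *hit* if the agent is then at an exit, or if its next action is the probe for its current password. The next action is independent of the tape given the view, so Lemma 2 gives
$$\Pr(t\text{ is a hit}\mid\text{view at }t)\le2\mu^{\min(N_t-1,\Delta)}.\tag{1}$$

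**Lemma 7** *Let $1\le m\le\Delta$, let $S$ be the first time that $N_t=m+1$, and put*
$$\xi_m=8\mu^m/\kappa^3+2(T+1)\mu^\Delta+\zeta.$$
*Given the view at $S$, with probability at least $1-\xi_m$ the agent visits an entrance and has no hit during the times $S,\dots,S+T$.*

*Proof.* While $N_t\le K/2$, it increases within two steps with conditional probability at least $\kappa^2/2$. Indeed, the agent need only step to the hub and perform the selector of a new cell. So for each $j$ with $m<j\le\Delta$, the expected number of times $t\ge S$ with $N_t=j$ is at most $4/\kappa^2$.

By (1), the expected number of hits at all these times is at most
$$\sum_{j>m}\frac4{\kappa^2}\cdot2\mu^{j-1}=\frac{8\mu^m}{\kappa^3}.$$
The times in $S,\dots,S+T$ with $N_t>\Delta$ contribute at most $2(T+1)\mu^\Delta$. Lemma 3 bounds the probability of missing the entrances by $\zeta$. ∎

**Lemma 8** *There is $\rho>0$, depending only on $\theta$, such that for large $K$ every leg ends at an entrance of the same room with conditional probability at least $\rho$.*

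*Proof.* Choose $m_0$ with $8\mu^{m_0}/\kappa^3\le1/4$. For large $K$ we have $m_0\le\Delta$ and $\xi_{m_0}\le1/2$.

With probability at least $(\kappa^2/2)^{m_0+1}$, the walk begins by going to the hub if necessary and then alternating between new cells and the hub until $N_t=m_0+1$. This event is determined by the view. It involves no probe and no arrival at the gate, so the leg has not yet ended.

By Lemma 7, the leg then ends at an entrance with conditional probability at least $1/2$. Take $\rho=\frac12(\kappa^2/2)^{m_0+1}$. ∎

**Lemma 9** *Let $m=\lfloor\sqrt\Delta\rfloor$. For large $K$, a trip from an entrance ends at an exit of the same room with probability at most $\alpha=(1-\rho)^m+m\xi_m$.*

*Proof.* Call a leg *long* if it occupies more than $m$ cells and ends at a beacon or an exit. The sealed walk coupled to a long leg has a hit at or after time $S$, before any subsequent visit to an entrance. By Lemma 7, each leg is long with conditional probability at most $\xi_m$.

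A leg that occupies at most $m$ cells changes the password in at most $m$ places. Passing through a beacon does not change it. A trip from an entrance to an exit of the same room must change it in more than $\Delta\ge m^2$ places.

Such a trip therefore either has more than $m$ legs or has a long leg among its first $m$. The first event has probability at most $(1-\rho)^m$ by Lemma 8. The second has probability at most $m\xi_m$. ∎

**Theorem 2** *For every $\theta\in(1/2,1)$, there are a finite action set, whose size depends only on $\theta$, and a positive action function of accuracy at least $\theta$ that has a ratchet with $r=1$.*

*Proof.* Applying Lemma 8 to the first leg of a trip from an exit gives $\beta=\rho$. The door action has probability at least $\eta=\kappa$. Neither quantity depends on $K$.

The bound $\alpha$ of Lemma 9 tends to zero as $K$ grows, because $m=\Theta(\sqrt K)$, $\Delta=\Theta(K)$ and $T=O(K^3)$. Fix $K$ with $\alpha\le\kappa\rho/3$, and apply Lemma 4. ∎

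By Proposition 1(3), the value $r=1$ cannot be lowered.

## 6 Discussion and Open Problems

Our results do not dispute the landmark algorithm of Basye *et al.* for agents that can walk uniformly. They show that, for positive action functions on three or more actions, no method of exploration can replace that ability. Nor can their Theorem 2 be recovered by allowing a worse dependence on $r$, $d$ or $\theta$, since all three are constant along our ratchets.

Those authors also ask whether an adaptive distinguishing sequence makes identification easy under uncertain movement and observation. If reverse actions count as outputs, the environments of Section 5.2 have such a sequence of constant length. One follows the path to the all-zero entrance, and the reverse actions then determine the starting state. For positive unbalanced errors on three or more actions, the answer is therefore negative even with exact observations.

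Our rooms have more than $s^K$ states, and the action set of Theorem 2 is very large. We make no claim about small or naturally occurring environments. Three questions remain open.

- Which unbalanced action functions have ratchets when some errors have probability zero?
- Are there planar ratchets with bounded $r$ and accuracy above $1/2$?
- How many actions does a ratchet with $r=1$ require? Proposition 1 shows that more than $1/(1-\theta)$ are necessary.

## 7 Conclusions

A map, nearby landmarks and exact reverse actions let an agent reconstruct its past, but they do not guarantee that it can make progress. For positive action functions on $d\ge3$ actions, worst-case travel is polynomial when commands can be mixed into a uniform action and exponential otherwise. Accuracy $1-1/d$ is exactly what guarantees efficient travel for every error distribution. When the action set may be large, an arbitrarily small error rate can force exponential travel time with a landmark never more than one step away.

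## References

[Aleliunas *et al.*, 1979] R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász, and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. In *Proceedings of the 20th Symposium on Foundations of Computer Science*, pages 218–223, 1979.

[Azar *et al.*, 1996] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips. Biased random walks. *Combinatorica*, 16:1–18, 1996.

[Basye and Dean, 1989] K. Basye and T. Dean. Map learning with indistinguishable locations. In *Uncertainty in Artificial Intelligence*, 1989. arXiv:1304.1492.

[Basye *et al.*, 1989] K. Basye, T. Dean, and J. S. Vitter. Coping with uncertainty in map learning. In *Proceedings of IJCAI*, pages 663–668, 1989.

[Basye *et al.*, 1995] K. Basye, T. Dean, and L. P. Kaelbling. Learning dynamics: System identification for perceptually challenged agents. *Artificial Intelligence*, 72:139–171, 1995.

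[Bukh and Dubroff, 2026] B. Bukh and Q. Dubroff. Faster random walks via infrequent steering. arXiv:2605.18712, 2026.

[Gilbert, 1952] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31:504–522, 1952.

[Haslegrave *et al.*, 2020] J. Haslegrave, T. Sauerwald, and J. Sylvester. Time dependent biased random walks. arXiv:2006.02475, 2020.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[Kaimanovich and Vershik, 1983] V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: Boundary and entropy. *Annals of Probability*, 11:457–490, 1983.

[Mandal and Jarzynski, 2012] D. Mandal and C. Jarzynski. Work and information processing in a solvable model of Maxwell's demon. *Proceedings of the National Academy of Sciences*, 109:11641–11645, 2012.

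[Martinsson and Uitto, 2019] A. Martinsson and J. Uitto. Navigating an infinite space with unreliable movements. arXiv:1907.05935, 2019.

[Moore, 1956] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.
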